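# Regularized penalty method for parabolic control problems that may have no optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the proximal penalty method of Kaplan and Tichatschke for terminal control of a linear parabolic equation under convex constraints. On some final time interval the control is supposed to be free and the state constraints to be imposed separately at each instant. Neither solvability nor a Slater condition is assumed. If an optimal control exists, the states converge at the rate $k^{-1/2}$, and so do the controls in a norm with weight $T-t$, without any source condition. If none exists, the iterates still converge to a generalized optimal process, provided the Tikhonov-regularized optimal values approach the infimum like $(\log k)^{-p}$ with $p>1$. For every $p<1$ the states may blow up. For time-independent symmetric operators and constant state bounds enclosing zero strictly, convergence holds for every square integrable target.

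**Keywords:** Proximal point methods, ill-posed parabolic control problems, state constraints, non-existence of solutions, rate of convergence.

## 1. Introduction

This paper concerns the regularized penalty method (RP-method) of Kaplan, Tichatschke (1998) for convex parabolic control problems without control costs. The method penalizes the state equation, following Balakrishnan (1968) and Lions (1968), and adds a proximal term in the control. For an unbounded set of admissible controls, Kaplan and Tichatschke proved weak convergence under a Slater condition. They pointed out that an optimal control need not exist in this case, and assumed that it does.

That assumption is restrictive. With a free control and smooth pointwise state bounds, an optimal control exists only if the target, truncated at the bounds, belongs to $H_0^1$. A single jump between the bounds excludes it. The general theory of the proximal point method then says that the iterates are unbounded (Rockafellar, 1976), although the objective values converge (Güler, 1991).

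Even for solvable problems the general theory gives no rate for the iterates, and Güler's example shows that they need not converge in norm. Rates are usually derived from source or active set conditions; see Pörner, Wachsmuth (2016) for a Bregman variant with control bounds. Finite length of proximal sequences is known in finite dimension (Attouch, Bolte, 2009; Böhm, Daniilidis, 2022).

Here we treat problems in which, on an arbitrarily short final interval, the control is free and the convex state constraints act separately at each instant. Before that interval any convex constraints are admitted, and they are kept exactly in the auxiliary problems. For this class we obtain the following results.

- If the infimum can be approximated at a logarithmic order $p>1$, the sequence of states has finite length in a weighted norm and converges to a generalized optimal state. Solvability alone gives the rate $k^{-1/2}$ (Theorem 4.1).
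- For smooth pointwise bounds and a target in $H^\sigma$, $0<\sigma<1/2$, the rate is $k^{-\sigma/2}$ (Corollary 4.1).
- Let the operator be time-independent and symmetric, and let the state be confined to a fixed set which is invariant under the free evolution and contains an $L_\infty$-ball around zero. Then the method converges for every target in $L_2$ (Theorem 4.2).
- In general no order $p<1$ is sufficient (Theorem 4.3). Tikhonov regularization always converges in this class (Remark 4.1), so the two regularizations differ in an essential way.

The main observation is that each increment of the state is bounded, on the whole time interval, by the increment of the terminal state. The latter is controlled by the decrease of the objective.

Some of the tools are classical. Lemma 4.1 adapts estimates of Brézis, Lions (1978) and Güler (1991). Lemma 4.2 is an inequality of Caccioppoli type. The proof of Theorem 4.2 bounds accumulated normals by means of interior points, as is done for sweeping processes and reflected paths (Moreau, 1977; Tanaka, 1979).

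## 2. Formulation of the control problem

Let $\Omega\subset\mathbb R^n$, $n\le3$, be a bounded domain of class $C^2$, and let $Q=\Omega\times\,]0,T[$. We write $\tau=T-t$. The norm and inner product of $L_2(\Omega)$ are $|\cdot|$ and $(\cdot,\cdot)_\Omega$, the norm of $H^s(\Omega)$ is $\|\cdot\|_s$, and that of $L_2(Q)$ is $\|\cdot\|_{0,Q}$. Put

$$Ly=\dot y+Ay,\qquad Ay=-\sum_{i,j=1}^n\frac{\partial}{\partial x_i}\Big(a_{ij}(x,t)\frac{\partial y}{\partial x_j}\Big)+a_0(x,t)y,$$

where $a_{ij},a_0\in C^2(\bar Q)$, $a_0\ge0$, and $(a_{ij})$ is uniformly positive definite. The state space is

$$Y=\{y\in L_2(0,T;H^2\cap H_0^1):\ \dot y\in L_2(Q),\ y(0)=0\}.$$

The operator $L$ is an isomorphism of $Y$ onto $L_2(Q)$, and $Y\hookrightarrow C([0,T];H^1_0)$ (Lions, Magenes, 1968). We equip $Y$ with

$$(y,z)=\int_Q Ly\,Lz\,dx\,dt,\qquad \|y\|=\|Ly\|_{0,Q}.$$

The embeddings of $Y$ into $C([0,T];L_2)$ and $L_2(0,T;H^1_0)$ are compact (Simon, 1987).

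Let $y_d\in L_2(\Omega)$, and let $G\subset Y$ be non-empty, closed and convex.

**Problem (P):**
$$\text{minimize } J(y)=|y(T)-y_d|^2\quad\text{subject to } Ly=u,\ \ u\in L_2(Q),\ \ y\in G.$$

The infimum is denoted by $J^*$. Set $\zeta_\eta(t)=\min\{1,\tau/\eta\}$. We assume that, for some $T_0\in[0,T[$,

$$y+\zeta_\eta(\hat y-y)\in G\qquad\text{for all } y,\hat y\in G,\ \ 0<\eta\le T-T_0. \tag{1}$$

Condition (1) holds whenever

$$G=\{y\in Y:\ y|_{]0,T_0[}\in G_0,\ \ y(t)\in K(t)\ \text{ for } T_0\le t\le T\}$$

with convex sets $G_0$ and $K(t)$. No regularity of $K(t)$ in $t$ is needed. The set $G_0$ may include constraints on the control $Ly$ on $]0,T_0[$.

Let $X$ be the Banach space of all $y\in C([0,T];L_2)$ whose restriction to each $]0,S[$, $S<T$, is a restriction of an element of $Y$, and for which

$$\|y\|_X^2=\max_t|y(t)|^2+\int_0^T\tau\,\big(|\dot y|^2+\|y\|_2^2\big)\,dt<\infty .$$

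Then $Y\hookrightarrow X$ and $\|\sqrt\tau\,Ly\|_{0,Q}\le c\|y\|_X$.

We call $(\bar y,L\bar y)$ a *generalized optimal process* if $\bar y$ lies in the closure of $G$ in $X$ and $J(\bar y)=J^*$. Its state is continuous up to time $T$. Its control is square integrable on every $\Omega\times\,]0,S[$, $S<T$, but possibly not on $Q$.

## 3. Regularized penalty method (RP-method)

Choose $u^0\in L_2(Q)$ and parameters

$$0<r_i<1,\qquad 0<\underline\chi\le\chi_i\le2,\qquad \delta_i>0. \tag{2}$$

**Method.** At level $i$, given the current control $u'$, compute the minimizer $(y,u)$ of

$$J(y)+\frac1{r_i}\|Ly-u\|_{0,Q}^2+\frac{\chi_i}2\|u-u'\|_{0,Q}^2\qquad\text{on } G\times L_2(Q). \tag{3}$$

Take $u$ as the new current control. Stay at level $i$ if $\|u-u'\|_{0,Q}>\delta_i$, and pass to level $i+1$ otherwise.

The functional (3) is strongly convex, so its minimizer exists and is unique. Inexact minimization is discussed in Remark 4.4.

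We number all steps consecutively. From now on $(y^k,u^k)$, $k\ge1$, is the result of the $k$-th step, and $r_k,\chi_k$ are the parameters used in it. Put

$$x^k=L^{-1}u^k,\qquad g^k=\chi_k(x^{k-1}-x^k),\qquad \lambda_k=\frac1{\chi_k},\qquad \rho_k=\frac{r_k}2,\qquad \Lambda_k=\lambda_k+\rho_k .$$

Thus $\rho_k<\frac12\le\lambda_l$ for all $k,l$, and $\Lambda_k\le\Lambda:=1/\underline\chi+\frac12$, where $\Lambda\ge1$.

The optimality conditions for (3) are

$$x^k=x^{k-1}-\lambda_kg^k,\qquad y^k=x^k-\rho_kg^k, \tag{4}$$

$$(g^k,y-y^k)\le2\big(y^k(T)-y_d,\ y(T)-y^k(T)\big)_\Omega=J(y)-J(y^k)-|y(T)-y^k(T)|^2 \tag{5}$$

for all $y\in G$. In particular,

$$(g^k,y-y^k)\le0\qquad\text{if } y\in G \text{ and } y(T)=y^k(T). \tag{6}$$

The difficulty of Problem (P) is measured by

$$\omega(k)=\inf_{y\in G}\Big\{J(y)-J^*+\frac1k\|Ly-u^0\|_{0,Q}^2\Big\}.$$

This is the excess of the Tikhonov-regularized optimal value over $J^*$. It depends only on the data and on $u^0$, and it always tends to zero.

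## 4. Convergence of the RP-method

We use the abbreviations

$$d^k=y^{k+1}-y^k=\rho_kg^k-\Lambda_{k+1}g^{k+1},\qquad e_k=J(y^k)-J^*+\frac{\rho_k}2\|g^k\|^2\ge0. \tag{7}$$

**LEMMA 4.1** *The sequences $\{e_k\}$ and $\{\|g^k\|\}$ are non-increasing. For $k,m\ge1$ and $y\in G$,*

$$\|x^k-y\|^2+2\lambda_ke_k\le\|x^{k-1}-y\|^2+2\lambda_k(J(y)-J^*), \tag{8}$$

$$e_m\le\omega(m),\qquad \sum_{k>m}\|g^k\|^2\le4e_m,\qquad \|g^{2m}\|^2\le\frac{4e_m}m, \tag{9}$$

$$\sum_{k\ge m}(k-m+1)\,|d^k(T)|^2\le\Lambda e_m. \tag{10}$$

**Proof** Inequality (5) for the index $k+1$ and $y=y^k$ gives

$$J(y^k)-J(y^{k+1})\ge\Lambda_{k+1}\|g^{k+1}\|^2-\rho_k(g^k,g^{k+1})+|d^k(T)|^2 .$$

Use $2(g^k,g^{k+1})\le\|g^k\|^2+\|g^{k+1}\|^2$, together with $\rho_k+\rho_{k+1}\le\Lambda_{k+1}$ and $\Lambda_{k+1}\ge\frac12$. This yields

$$e_k-e_{k+1}\ge\tfrac14\|g^{k+1}\|^2+|d^k(T)|^2. \tag{11}$$

Adding the inequalities (5) for $k$ and $k+1$, each tested with the other state, we get

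$$2|d^k(T)|^2\le(g^{k+1}-g^k,d^k)=-\rho_k\|g^{k+1}-g^k\|^2-(\Lambda_{k+1}-\rho_k)(g^{k+1}-g^k,g^{k+1}).$$

Since $0<\Lambda_{k+1}-\rho_k\le\Lambda$, the norms $\|g^k\|$ do not increase, and

$$4|d^k(T)|^2\le\Lambda\big(\|g^k\|^2-\|g^{k+1}\|^2\big).$$

Summation by parts gives

$$\sum_{k\ge m}(k-m)|d^k(T)|^2\le\frac\Lambda4\sum_{k>m}\|g^k\|^2 .$$

Together with (11), this proves (10) and the last two inequalities in (9).

By (4) and (5),

$$(g^k,x^k-y)\ge\rho_k\|g^k\|^2+J(y^k)-J(y)\ge e_k-(J(y)-J^*).$$

Expanding $\|x^{k-1}-y\|^2=\|x^k-y+\lambda_kg^k\|^2$ gives (8). Finally, sum (8) over $k\le m$ and use $e_k\ge e_m$ and $2\lambda_k\ge1$ to obtain $e_m\le\omega(m)$. □

In particular $\|u^k-u^{k-1}\|_{0,Q}\to0$, so the method leaves each level after finitely many steps. Moreover $J(y^k)\to J^*$. The terminal states $y^k(T)$ converge in $L_2(\Omega)$, because the parallelogram law gives

$$|y(T)-\hat y(T)|^2\le2J(y)+2J(\hat y)-4J^*\qquad(y,\hat y\in G). \tag{12}$$

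The next lemma carries information from the terminal time to the whole interval.

**LEMMA 4.2** *There is a constant $c_0$, depending only on $A,\Omega,T,T_0$, with the following property. If $d\in Y$ and*

$$(d,\zeta_\eta d)\le0\qquad\text{for all } 0<\eta\le T-T_0, \tag{13}$$

*then $\|d\|_X\le c_0|d(T)|$.*

**Proof** Write $A=A_s+B$, where $A_s$ has the symmetrized leading coefficients and $B$ is of first order. Let

$$a(t,v)=\int_\Omega\Big(\sum_{i,j} a_{ij}\partial_iv\,\partial_jv+a_0v^2\Big)dx .$$

For $d\in Y$ the function $t\mapsto a(t,d(t))$ is absolutely continuous, and

$$|Ld|^2=b+q+\frac{d}{dt}\,a(t,d(t)), \tag{14}$$

where

$$b=|\dot d|^2+|A_sd|^2,\qquad q=-(\partial_ta)(t,d)+2(\dot d+A_sd,Bd)_\Omega+|Bd|^2 .$$

By elliptic regularity, $b$ is comparable with $|\dot d|^2+\|d\|_2^2$. Since $|q|\le c\|d\|_1\sqrt b$, interpolation gives

$$|q|\le\tfrac12b+c_1|d|^2. \tag{15}$$

Also, $\int_0^Tq\,dt$ is weakly sequentially continuous on $Y$, by the compact embedding into $L_2(0,T;H_0^1)$.

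We first show that there are $M$ and $\alpha\in\,]0,\frac12]$ such that, for all $d\in Y$ and all $S\le T$ close to $T$,

$$\int_0^S(b+q)\,dt+M|d(S)|^2\ge\alpha\int_0^Sb\,dt. \tag{16}$$

Suppose that no such constants exist for $S=T$. Then there are $d_l\in Y$ with

$$\int_0^T b(d_l)\,dt=1,\qquad 1+\int_0^T q(d_l)\,dt+l\,|d_l(T)|^2<\frac1l .$$

A weak cluster point $d$ satisfies $d(T)=0$, $\int b(d)\le1$ and $\int q(d)\le-1$. Integrating (14) gives $\|d\|^2\le0$. Hence $d=0$, which contradicts $\int q(d)\le-1$.

Thus (16) holds for $S=T$. After rescaling $]0,S[$ to $]0,T[$, the quadratic forms in (16) depend continuously on $S$ in norm. So (16) persists for $S$ near $T$, with a smaller $\alpha$.

Now let $d$ satisfy (13), and put $\psi=\eta\zeta_\eta=\min\{\eta,\tau\}$. Since $L(\psi d)=\psi Ld+\dot\psi d$,

$$0\ge(d,\psi d)=\int_0^T\psi|Ld|^2dt-\int_{T-\eta}^T\Big(\frac12\frac d{dt}|d|^2+a(t,d)\Big)dt .$$

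Insert (14). Because $\psi(T)=0$ and $d(0)=0$, integration by parts gives $\int_0^T\psi\,\frac d{dt}a\,dt=\int_{T-\eta}^Ta\,dt$. The two terms containing $a$ therefore cancel, and

$$\int_0^T\psi\,(b+q)\,dt+\frac12|d(T-\eta)|^2\le\frac12|d(T)|^2. \tag{17}$$

Choose $\eta_0\le T-T_0$ so small that (16) holds for $S\ge T-\eta_0$, that $M\eta_0\le\frac14$, and that $c_1\eta_0^2\le\frac18$. Let $D$ be the maximum of $|d(t)|$ on $[T-\eta_0,T]$. For $\eta\le\eta_0$, apply (16) on $]0,T-\eta[$ and (15) on $]T-\eta,T[$. Then (17) yields

$$\alpha\int_0^T\psi\,b\,dt+\frac14|d(T-\eta)|^2\le\frac12|d(T)|^2+\frac18D^2 .$$

Dropping the integral and taking the supremum over $\eta$, we find $D\le2|d(T)|$. The choice $\eta=\eta_0$ then gives

$$\alpha\int_0^T\min\{\eta_0,\tau\}\,b\,dt\le|d(T)|^2 .$$

This bounds the integral in $\|d\|_X^2$. Since $d(0)=0$, it also bounds $|d(t)|$ for $t\le T-\eta_0$. □

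**LEMMA 4.3** *Under condition (1), $\|d^k\|_X\le c_0|d^k(T)|$ for every $k\ge1$.*

**Proof** By (1), the states $y^k+\zeta_\eta d^k$ and $y^{k+1}-\zeta_\eta d^k$ belong to $G$. Their terminal values are $y^k(T)$ and $y^{k+1}(T)$, respectively. Hence (6) gives

$$(g^k,\zeta_\eta d^k)\le0\le(g^{k+1},\zeta_\eta d^k).$$

By (7), $d^k$ satisfies (13), and Lemma 4.2 applies. □

### 4.1. The case of general constraints

**THEOREM 4.1** *Assume (1) and (2).*

*(i) If $\omega(k)=O((\log k)^{-p})$ for some $p>1$, then $\sum_k\|y^{k+1}-y^k\|_X<\infty$. There is a generalized optimal process $(\bar y,\bar u)$ such that*

$$E_k:=\|y^k-\bar y\|_X+\|\sqrt\tau\,(u^k-\bar u)\|_{0,Q}\to0 .$$

*(ii) If $\omega(k)\le\kappa^2k^{-\sigma}$ for all $k$, with $0<\sigma\le1$, then*

$$E_k+\sum_{l\ge k}\|y^{l+1}-y^l\|_X\le c\,\kappa\,k^{-\sigma/2}\qquad(k\ge2). \tag{18}$$

*The constant $c$ depends only on $A,\Omega,T,T_0,\underline\chi$ and $\sigma$.*

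*(iii) If Problem (P) is solvable, then (18) holds with $\sigma=1$ and with $\kappa$ equal to the distance from $u^0$ to the set of optimal controls. In this case $(\bar y,\bar u)$ is an optimal process. If Problem (P) is not solvable, then $\|u^k\|_{0,Q}\to\infty$.*

**Proof** Lemma 4.3, (9), (10) and the Cauchy–Schwarz inequality give

$$\sum_{k=m}^{N}\|d^k\|_X\le c_0\big(\Lambda\,\omega(m)(1+\log N)\big)^{1/2},\qquad \sum_{k=2m}^{4m-1}\|d^k\|_X\le c_0\big(2\Lambda\,\omega(m)\big)^{1/2}. \tag{19}$$

(i) Use the first inequality with $m=2^{2^l}$ and $N=m^2$. Its right-hand side is $O(2^{l(1-p)/2})$, which is summable in $l$. Hence $y^k\to\bar y$ in $X$, and $J(\bar y)=J^*$. Put $\bar u=L\bar y$. By (4),

$$\|u^k-Ly^k\|_{0,Q}\le\tfrac12\|g^k\|\to0, \tag{20}$$

so $E_k\to0$.

(ii) Sum the second inequality in (19) over $m=2^l\lfloor k/2\rfloor$, $l\ge0$. This geometric series bounds the sum in (18), and therefore also $\|y^k-\bar y\|_X$. The controls are estimated by (20) and the last inequality in (9).

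(iii) An optimal state $y^*$ gives $\omega(k)\le\|Ly^*-u^0\|_{0,Q}^2/k$. By (8) and (4), the sequence $\{y^k\}$ is then bounded in $Y$. Since $G$ is weakly closed, $\bar y\in G$.

Conversely, if a subsequence of $\{u^k\}$ is bounded, then $\{y^k\}$ has a weak cluster point in $G$. This point solves Problem (P). □

For pointwise bounds the hypothesis on $\omega$ follows from any positive smoothness of the target.

**COROLLARY 4.1** *Assume (2). Let $G=\{y\in Y:\psi_1\le y\le\psi_2\}$ be non-empty, where $\psi_1,\psi_2\in C^2(\bar Q)$ and $\psi_1<\psi_2$ on $\bar Q$; one of the bounds may be absent. Let $P$ denote truncation at $\psi_1(T)$ and $\psi_2(T)$.*

*Problem (P) is solvable if and only if $Py_d\in H_0^1(\Omega)$. If $y_d\in H^\sigma(\Omega)$ with $0<\sigma<\frac12$, then $E_k=O(k^{-\sigma/2})$, whether or not (P) is solvable.*

**Proof** Fix $\hat y\in G$. Its existence implies $\psi_1\le0\le\psi_2$ on the lateral boundary. Thus $P$ maps $H_0^1$ into itself, and $\|Pv\|_1\le c(1+\|v\|_1)$.

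Let $v\in H^1_0$, $\gamma=\psi_2-\psi_1$ and $\hat h=(\hat y-\psi_1)/\gamma$. Let $h$ solve $\dot h+\Delta h=0$ with the lateral values of $\hat h$ and with

$$h(T)=(Pv-\psi_1(T))/\gamma(T).$$

The maximum principle gives $0\le h\le1$. The difference $h-\hat h$ has zero lateral values, a terminal value in $H^1_0$, and a right-hand side in $L_2(Q)$. Therefore $y=\hat y+\frac tT\gamma(h-\hat h)$ satisfies

$$y\in G,\qquad y(T)=Pv,\qquad \|y\|\le c(1+\|v\|_1).$$

If only $\psi_1$ is present, take $\gamma=1$ and use $h\ge0$. The case of $\psi_2$ alone is symmetric.

Since $P$ is a metric projection in $L_2(\Omega)$,

$$|Pv-y_d|^2-|Py_d-y_d|^2\le2(Pv-Py_d,v-y_d)_\Omega-|Pv-Py_d|^2\le|v-y_d|^2 .$$

As $H_0^1$ is dense in $L_2$, we get $J^*=|Py_d-y_d|^2$. The solvability criterion follows from the construction above and the uniqueness of the projection.

For $\sigma<\frac12$, the space $H^\sigma$ is the interpolation space of order $\sigma$ between $L_2$ and $H_0^1$ (Lions, Magenes, 1968). Hence $v$ can be chosen with $|v-y_d|\le ck^{-\sigma/2}$ and $\|v\|_1\le ck^{(1-\sigma)/2}$. This gives $\omega(k)\le ck^{-\sigma}$. □

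**COROLLARY 4.2** *Under the assumptions of Theorem 4.1(ii), let $\tilde y^k$ be computed from a target $\tilde y_d$ with $|\tilde y_d-y_d|\le\vartheta$, using the same $u^0$ and the same sequence $\{(r_k,\chi_k)\}$. Then*

$$\|\tilde y^k-\bar y\|_X\le c\big(\kappa k^{-\sigma/2}+\vartheta k^{1/2}\big)\qquad(k\ge2).$$

*Stopping at $k\sim\vartheta^{-2/(1+\sigma)}$ gives the order $\vartheta^{\sigma/(1+\sigma)}$. For solvable problems this is $\sqrt\vartheta$.*

**Proof** Let $\Delta$ denote the difference between the two runs. Adding their inequalities (5) gives

$$(\Delta g^k,\Delta y^k)\ge2|\Delta y^k(T)|^2-2\vartheta|\Delta y^k(T)|\ge-\vartheta^2/2 .$$

By (4),

$$\|\Delta x^k\|^2+\lambda_k^2\|\Delta g^k\|^2\le\|\Delta x^{k-1}\|^2+\lambda_k\vartheta^2. \tag{21}$$

Since $\rho_k\le\lambda_k$, it follows that $\|\Delta y^k\|^2\le2\Lambda k\vartheta^2$. Now apply (18). □

### 4.2. The case of an arbitrary target

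In this subsection the coefficients do not depend on $t$, and $a_{ij}=a_{ji}$. We consider

$$G=\{y\in Y:\ y(t)\in K\ \text{ for all } t\},$$

where $K\subset L_2(\Omega)$ is closed and convex and, for some $\beta>0$,

$$e^{-tA}K\subset K\quad(t\ge0),\qquad \{v:\|v\|_{L_\infty}\le\beta\}\subset K. \tag{22}$$

Condition (22) holds for constant bounds $-\beta_1\le v\le\beta_2$ with $0<\beta_1,\beta_2\le\infty$, and for $L_p$-balls centred at zero, $1\le p\le\infty$. We shall use the estimate $\|e^{-tA}v\|_{L_\infty}\le ct^{-n/4}|v|$. For these properties of the semigroup see Davies (1989).

**THEOREM 4.2** *In this setting assume (2) and (22). Then, for every $y_d\in L_2(\Omega)$ and every $u^0\in L_2(Q)$, there is a generalized optimal process $(\bar y,\bar u)$ such that $E_k\to0$.*

**Proof** Write $f_k=y^k(T)$.

*Step 1: the terminal states have finite square variation.* Let $l<k$. By (4) and the monotonicity of $\|g^i\|$,

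$$\|g^k\|\,\|y^k-y^l\|\le\Lambda\sum_{i=l}^k\|g^i\|^2 .$$

Hence (5), tested with $y^l$, gives

$$|f_k-f_l|^2\le e_l-e_k+(\Lambda+1)\sum_{i=l}^k\|g^i\|^2 .$$

By (9), there is $V<\infty$ such that

$$\sum_i|f_{k_{i+1}}-f_{k_i}|^2\le V\qquad\text{for all } k_1<k_2<\dots \tag{23}$$

*Step 2: two extensions of a terminal state.* Let $Y_0=\{y\in Y:y(T)=0\}$, and let $\Pi$ be the orthogonal projection of $Y$ onto $Y_0$. For $v\in Y_0$ we have $(y,v)=\int_Q(\dot y\dot v+Ay\,Av)$. Consequently

$$y-\Pi y=Hy(T),\qquad (Hf)(t)=\frac{\sinh tA}{\sinh TA}\,f .$$

Expansion in eigenfunctions shows that $H$ is bounded from $L_2(\Omega)$ to $X$, and to $L_\infty(\Omega\times\,]0,S[)$ for each $S<T$.

Put $\theta(t)=(\tau/T)^{11/8}$ and

$$Rf=(1-\theta)e^{-\tau A}f-Hf=R'f+R''f,$$

$$R'f=\frac{e^{-TA}\sinh\tau A}{\sinh TA}\,f,\qquad R''f=-\theta\, e^{-\tau A}f .$$

Let $\xi_j$, $j\ge0$, be the piecewise linear partition of unity with nodes $\tau=2^{-j}T$. The operators $\xi_0R$, and $\xi_jR'$, $\xi_jR''$ for $j\ge1$, map $L_2(\Omega)$ into $Y_0$.

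The function $R'f$ is of size $O(\tau|f|)$ in $H^2\subset L_\infty$, and its time derivative is $O(|f|)$ in $L_2$. For $R''$ we use $|Ae^{-\tau A}f|\le|f|/\tau$ and $n\le3$. This gives

$$\|\xi_jR'f\|\le c\,2^{-j/2}|f|,\qquad \|(\xi_jR'f)(t)\|_{L_\infty}\le c\,2^{3j/8}\theta(t)|f|,$$

$$\|\xi_jR''f\|\le c\,2^{-7j/8}|f|,\qquad \|(\xi_jR''f)(t)\|_{L_\infty}\le c\,2^{3j/4}\theta(t)|f| .$$

The operator $\xi_0R$ satisfies the same bounds with $j=0$.

Enumerate all these operators as $R_\nu$. Their sum is $R$, and at most four of them act at any instant. Assign to $\xi_0R$, $\xi_jR'$ and $\xi_jR''$ the thresholds $h_\nu=h$, $h2^{-3j/8}$ and $h2^{-3j/4}$, respectively. If $h>0$ is small enough, then

$$\sum_\nu\frac{\|R_\nu\|}{h_\nu}<\infty,\qquad \Big\|\sum_\nu(R_\nu v_\nu)(t)\Big\|_{L_\infty}\le\frac\beta2\,\theta(t)\quad\text{whenever all } |v_\nu|\le h_\nu. \tag{24}$$

*Step 3: comparison states.* Set $f_\nu^1=f_1$. For $k\ge2$ put $f_\nu^k=f_\nu^{k-1}$ if $|f_k-f_\nu^{k-1}|\le h_\nu$, and $f_\nu^k=f_k$ otherwise. Then $|f_\nu^k-f_k|\le h_\nu$.

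Every jump of $f^k_\nu$ exceeds $h_\nu$. By (23), for each $\nu$ there are finitely many jumps, and their total size is at most $V/h_\nu$. By (24), the elements $z^k=\sum_\nu R_\nu f_\nu^k\in Y_0$ satisfy

$$\sum_k\|z^{k+1}-z^k\|<\infty. \tag{25}$$

Define

$$\hat y^k=Hf_k+z^k=(1-\theta)e^{-\tau A}f_k+\sum_\nu R_\nu(f_\nu^k-f_k),$$

$$\mathcal B=\{v\in Y_0:\ \|v(t)\|_{L_\infty}\le\tfrac\beta2\theta(t)\ \text{ for all } t\}.$$

For $v\in\mathcal B$, (22) and (24) give $(\hat y^k+v)(t)\in(1-\theta)K+\theta K=K$. Thus $\hat y^k+v\in G$, and its terminal value is $f_k$. With $w^k=y^k-\hat y^k\in Y_0$, inequality (6) yields

$$(g^k,w^k)\ge N_k:=\sup_{v\in\mathcal B}|(g^k,v)| .$$

Let $p^k=\Pi x^k$. By (4),

$$p^k-z^k=w^k+\rho_k\Pi g^k,\qquad p^{k-1}=p^k+\lambda_k\Pi g^k .$$

Therefore

$$\|p^k-z^k\|^2+2\lambda_kN_k\le\|p^{k-1}-z^k\|^2. \tag{26}$$

From (25) and (26) it follows that $\|p^k-z^k\|$ converges and $\sum_k\lambda_kN_k<\infty$. In particular, $(p^k,v)$ converges for every $v\in\mathcal B$.

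The span of $\mathcal B$ is dense in $Y_0$, since it contains all products of an eigenfunction of $A$ with a function in $C_c^\infty(]0,T[)$. So $p^k$ converges weakly. As $g^k\to0$, we may write

$$w^k=\bar w+\varepsilon^k,\qquad \varepsilon^k\rightharpoonup0,\qquad \|\varepsilon^k\|\to\ell .$$

*Step 4: strong convergence.* Let $\zeta(t)\in[0,1]$ be Lipschitz and vanish near $T$. Only finitely many $R_\nu$ act on its support, and the corresponding $f_\nu^k$ are eventually constant. Since $f_k$ converges in $L_2$, we have $\zeta(\hat y^k-\hat y^l)\in\mathcal B$ for all large $l$ and all $k>l$.

The state

$$\hat y^k+\zeta(y^l-\hat y^k)=\hat y^k+\zeta w^l-\zeta(\hat y^k-\hat y^l)$$

belongs to $G$ and has terminal value $f_k$. Hence (6) gives $(g^k,w^k-\zeta w^l)\ge-N_k$. As in (26),

$$\|p^k-z^k-\zeta w^l\|^2\le\|p^{k-1}-z^k-\zeta w^l\|^2+2\lambda_kN_k .$$

Sum over $k>l$, using (25), the summability of $\lambda_kN_k$, and the boundedness of all the sequences. This gives

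$$\ell^2+\|\bar w-\zeta w^l\|^2\le\|(1-\zeta)w^l\|^2+o(1)\qquad(l\to\infty).$$

Insert $w^l=\bar w+\varepsilon^l$. The mixed terms tend to zero, so

$$\ell^2+\|\zeta\varepsilon^l\|^2\le\|\varepsilon^l-\zeta\varepsilon^l\|^2+o(1).$$

Thus $\limsup_l(\varepsilon^l,\zeta\varepsilon^l)\le0$.

By compactness, $\varepsilon^l\to0$ in $C([0,T];L_2)$. Hence $(\varepsilon^l,\zeta\varepsilon^l)=\int_0^T\zeta|L\varepsilon^l|^2dt+o(1)$, and this integral tends to zero. Parabolic regularity on $]0,S[$ now gives

$$\int_0^S\big(|\dot\varepsilon^l|^2+\|\varepsilon^l\|_2^2\big)\,dt\to0\qquad\text{for every } S<T .$$

Since $\{\varepsilon^l\}$ is bounded in $Y$ and the weight $\tau$ vanishes at $T$, we conclude that $\varepsilon^l\to0$ in $X$.

Therefore $y^k=Hf_k+z^k+w^k$ converges in $X$. Its limit has the value $J^*$, and the controls converge by (20). □

### 4.3. The case of slow approximation

Without an assumption such as (22), the exponent $1$ in Theorem 4.1(i) is critical.

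**THEOREM 4.3** *Let $\Omega=\,]0,\pi[$, $T=1$, $A=-\partial^2/\partial x^2$ and $u^0=0$. There is a closed convex set $G$ satisfying (1) with the following property. For every $p\in\,]0,1[$ there is $y_d\in L_2(\Omega)$ such that $\omega(k)=O((\log k)^{-p})$ and, for all parameters satisfying (2),*

$$|y^k(t)|\to\infty\qquad\text{for every } t\in\,]0,1[ .$$

**Proof** For $j\ge0$, let $\varphi_j=\sqrt{2/\pi}\,\sin2^jx$, which has the eigenvalue $\mu_j=4^j$. Put $t_j=1-4^{-j}$, and write $y_j(t)=(y(t),\varphi_j)_\Omega$. Define

$$G=\{y\in Y:\ y_0(1)=0,\ \ y_0(t_j)\ge y_j(t_j)\ \text{ for all } j\ge1\},$$

$$y_d=\sum_{j\ge1}j^{-a}\varphi_j,\qquad a=\frac{1+p}2 .$$

For $j\ge1$, the function $v^j=4^j(t-t_j)^+\varphi_j$ does not affect any constraint, and $\|v^j\|\le2^{j+1}$. Testing with $\sum_{j\le N}j^{-a}v^j$ shows that $J^*=0$ and $\omega(k)\le c(N^{-p}+4^N/k)$. Taking $4^N\sim\sqrt k$ gives the stated order of $\omega$.

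By (4), $x^k$ lies on the segment between $x^{k-1}$ and $y^k$. Since $x^0=0\in G$, all $x^k$ belong to $G$. From (8) and (9),

$$\|x^k\|\le c\sqrt k,\qquad \|g^k\|\le c/\sqrt k .$$

Testing (5) with $y^k\pm v^j$ and using (4), we find

$$|x_j^k(1)-j^{-a}|\le c\,2^j/\sqrt k. \tag{27}$$

For $i\ge1$, let $h_i$ be the piecewise linear function with $h_i(t_i)=1$ that vanishes outside $]t_{i-1},t_{i+1}[$. Then $h_i\varphi_0\in Y_0$ and $\|h_i\varphi_0\|\le c\,2^i$. Put

$$m_i^k=4^{-i}(x^k,h_i\varphi_0).$$

Adding $h_i\varphi_0$ preserves $G$, so $(g^k,h_i\varphi_0)\le0$ by (6). Hence $m_i^k$ is non-decreasing in $k$, and

$$0\le m_i^k\le c\,2^{-i}\sqrt k. \tag{28}$$

Let $v=h(t)\varphi_j$, where $j\ge0$ and $h$ is Lipschitz with $h(0)=h(1)=0$. Put $b_i=v_0(t_i)-v_i(t_i)$. Then $b_i=O(4^{-i})$, so $\sum_ib_ih_i\varphi_0$ converges in $Y_0$. The difference between $v$ and this sum does not affect any constraint. By (6) it is orthogonal to every $g^k$, and hence to every $x^k$. Thus

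$$(x^k,v)=\sum_i4^im_i^kb_i. \tag{29}$$

Let $\Gamma_\mu$ be the Green function of $-d^2/dt^2+\mu^2$ on $]0,1[$ with Dirichlet conditions. Taking $h=\Gamma_{\mu_j}(\cdot,s)$ in (29), we obtain

$$x_0^k(s)=\sum_i4^im_i^k\,\Gamma_1(t_i,s), \tag{30}$$

$$x_j^k(t_j)=\frac{\sinh(\mu_j-1)}{\sinh\mu_j}\,x_j^k(1)-4^jm_j^k\,\Gamma_{\mu_j}(t_j,t_j)\qquad(j\ge1).$$

The quotient is at least $\frac13$, and $0\le\Gamma_\mu(t,s)\le1-\max\{t,s\}$. The constraint $x_0^k(t_j)\ge x_j^k(t_j)$ therefore implies

$$x_j^k(1)\le6\sum_im_i^k\min\{1,4^{i-j}\}. \tag{31}$$

Let $m_i=\lim_km_i^k$, and suppose that $\sum_im_i<\infty$. Use (31) with $k=j^44^j$.

- By (27), the left-hand side is at least $j^{-a}-cj^{-2}$.
- By (28), the terms with $i>j+4\log_2j$ contribute $O(j^{-2})$.
- The terms with $i<j-4\log_2j$ contribute $O(j^{-8})$.

Consequently, for large $j$,

$$j^{-a}\le12\sum_{|i-j|\le4\log_2j}m_i .$$

Summation over $N\le j\le2N$ gives $N^{1-a}\le c\log N$. This is impossible for large $N$, because $a<1$.

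Hence $\sum_im_i^k\to\infty$. For $0<s<1$ we have $4^i\Gamma_1(t_i,s)\ge c(s)>0$ for all $i\ge1$, so (30) gives $x_0^k(s)\to\infty$. Finally, $x^k-y^k\to0$ in $Y$. □

**REMARK 4.1** Under (1), a generalized optimal process exists for every $y_d\in L_2(\Omega)$, including the targets of Theorem 4.3.

Indeed, let $y_\alpha$ minimize $J(y)+\alpha\|y-x^0\|^2$ on $G$, and put $d=y_{\alpha'}-y_\alpha$. The variations used in Lemma 4.3 give

$$(y_\alpha-x^0,\zeta_\eta d)\ge0\ge(y_{\alpha'}-x^0,\zeta_\eta d).$$

Thus $d$ satisfies (13). By Lemma 4.2 and (12), $y_\alpha$ converges in $X$ as $\alpha\to0$. The divergence in Theorem 4.3 is therefore due to the proximal method itself, which retains the accumulated multipliers $m_i^k$ of all earlier steps.

**REMARK 4.2** The order in (18) is sharp. Let $G=Y$, $u^0=0$, and let $A$ be time-independent and symmetric. Take $y_d=\mu^{-\sigma/2}\varphi$, where $\varphi$ is a normalized eigenfunction with a large eigenvalue $\mu$. Testing with $0$ and with $\frac tTe^{-\tau A}y_d$ gives $\omega(k)\le ck^{-\sigma}$, uniformly in $\mu$.

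By (8) and (4), $\|y^k\|\le c\sqrt k\,|y_d|$, and hence $|(y^k(T),\varphi)_\Omega|\le c\sqrt{k/\mu}\,|y_d|$. When $k$ is a small fixed multiple of $\mu$, the terminal error is at least $|y_d|/2$, which is of order $k^{-\sigma/2}$.

**REMARK 4.3** General control constraints cannot be admitted up to time $T$. Let $A$ be as in Remark 4.2, let $G=\{y\in Y:Ly=0\text{ for }t>T/2\}$, and take $y_d=e^{-TA/4}v$ with $v\in L_2\setminus H_0^1$.

Truncation of the eigenfunction expansion gives $J^*=0$ and $\omega(k)=O(k^{-1/3})$. However, $e^{-TA/2}y^k(T/2)\to y_d$, and $y_d$ is not in the range of $e^{-TA/2}$. Hence $|y^k(T/2)|\to\infty$.

**REMARK 4.4** The convergence $E_k\to0$ in Theorems 4.1(i) and 4.2 persists if (3) is minimized inexactly, provided the errors in $Y\times L_2(Q)$ are summable over all steps.

To see this, restart the exact method from the $m$-th computed control, with the same subsequent parameters. This run converges, since the hypotheses do not depend on the starting point. By (21) with $\vartheta=0$, it stays within a constant multiple of the remaining total error from the inexact run. Letting $m\to\infty$ shows that the inexact states form a Cauchy sequence in $X$, and that their limit is a generalized optimal state. The same comparison applies to the controls.

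Two questions remain open. One is the borderline order $p=1$. The other is the behaviour of the method for unsolvable problems in which a one-sided control bound acts up to time $T$.
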